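# Smoothed Embeddings Are Lipschitz Networks of Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing gives $\ell_2$ certificates for models of any architecture, but the smoothed model is accessible only by sampling. A ReLU network with spectrally normalized weights is certified by one forward pass, but the published size bounds for approximation by such networks are exponential in the input dimension. We prove that the second method simulates the first with polynomial overhead and no loss in the Lipschitz constant. For every fixed accuracy, the Gaussian smoothing of a normalized embedding is uniformly approximated by a ReLU network of size polynomial in that of the base model, with product of spectral norms at most $\sqrt{2/\pi}/\sigma$. The radius of Cohen, Rosenfeld and Kolter is matched in the same way, up to any fixed multiple of $\sigma$. The resulting certificates need no sampling and have no failure probability.

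## 1 Introduction

A few-shot classifier maps an input to an embedding and returns the nearest class prototype. The prototypes are unknown during training, so a robustness guarantee has to be a property of the embedding. Pautov et al. [18] obtained one by smoothing. If $\|f\|\le1$ and $Z$ is a standard Gaussian vector, then

$$g(x)=\mathbb E f(x+\sigma Z)\quad\text{is $L$-Lipschitz with}\quad L=\sqrt{2/\pi}/\sigma .\tag{1}$$

Their procedure estimates $g(x)$ from up to $5\cdot10^5$ samples. It errs with positive probability and sometimes abstains, and they name its cost as a problem for future work. Smoothed classifiers [6] have the same drawbacks.

The other main approach to $\ell_2$ certification bounds the spectral norm of every weight matrix [2, 20]. It has none of these drawbacks, but it restricts the architecture, whereas smoothing accepts an arbitrary computation. This raises a basic question: **can smoothing certify something that no efficient spectrally normalized network can?**

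Averaging copies of $f$ over fixed noise vectors does not answer it. The bound (1) comes from cancellation in an integral, which the norms of the layers do not detect. The recent universality theorems [10, 16] do not answer it either, because they give no subexponential size bound. We show that, at any fixed accuracy, the answer is no.

**The contributions of this paper are the following.**

- Every smoothed embedding is approximated by a polynomial-size ReLU network whose product of spectral norms is at most the constant $L$ in (1). One network serves all sets of prototypes.
- The same holds for the Neyman–Pearson certificate of a smoothed classifier.
- More generally, every bounded, efficiently computable Lipschitz map has such a network after an arbitrarily small fixed Gaussian blur, with its own Lipschitz constant.

## 2 Problem statement

### 2.1 Notation

Vector norms are Euclidean unless indicated. A *network* $F$ is an alternating composition of affine maps and coordinatewise ReLUs. Its *size* is the number of neurons, and $\Pi(F)$ is the product of the spectral norms of its weight matrices. Thus $F$ is $\Pi(F)$-Lipschitz on all of $\mathbb R^D$.

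A *base model of size $S$* is a map $f:\mathbb R^D\to\mathbb R^d$ that encodes each input coordinate by a bit string of fixed length, in any measurable way, and applies a Boolean circuit with at most $S$ wires. Its outputs are fixed-point numbers. Every model evaluated in finite precision has this form.

We write $\Phi$ for the standard normal distribution function and $[t]_R$ for $t$ clipped to $[-R,R]$.

### 2.2 Few-shot classification

Given distinct prototypes $c_k$, the margin of an embedding $v$ for class $a$ is

$$\gamma_a(v)=\min_{k\ne a}\frac{\|v-c_k\|^2-\|v-c_a\|^2}{2\|c_k-c_a\|}.$$

When positive, it is the distance from $v$ to the decision boundary. (The formula printed in [18] has a squared denominator and uses only the two nearest prototypes.) Smoothing certifies the radius $\gamma_a(g(x))/L$, and a network certifies $\gamma_a(F(x))/\Pi(F)$. We seek a small $F$ for which the second radius matches the first.

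## 3 Randomized smoothing

### 3.1 Background

Besides (1), we use the following result of Salman et al. [19]. If $f$ takes values in $[0,1]$, then $\sigma\Phi^{-1}(g)$ is 1-Lipschitz. Applied to class indicators, this gives the radius $\frac\sigma2(\Phi^{-1}(p_A)-\Phi^{-1}(p_B))$ of [6], where $p_A,p_B$ are the two largest class probabilities.

### 3.2 Smoothed functions as Lipschitz networks

All proofs are in the Appendix. In the general statement, the blur is scaled to unit variance.

**Theorem 1 (Polynomial-size realization).** For all $R,c\ge1$ and $\epsilon>0$ there is $C$ with the following property. Let $n\ge\max(2,D,d)$, and let $G:\mathbb R^D\to\mathbb R^d$ be 1-Lipschitz with $\|G\|\le R$. Suppose a Boolean circuit of size $n^c$ computes $G$ within $1/n$ on the grid $n^{-2}\mathbb Z^D\cap[-2n,2n]^D$. Then a network $F$ of size at most $n^C$ satisfies

$$\Pi(F)\le1,\qquad \|F(x)-\mathbb EG(x+Z)\|\le\epsilon\quad\text{for all }x\in[-n,n]^D.$$

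**Theorem 2 (Smoothed models).** Fix $\epsilon>0$ and $R\ge1$. Let $f$ be a base model of size $S$, let $g$ be its smoothing, and let $n\ge\max(2,S,1/\sigma)$.

(a) If $\|f\|\le1$, a network of size $n^{C(\epsilon)}$ has $\Pi(F)\le L$ and $\|F-g\|\le\epsilon$ on $[0,1]^D$.

(b) If $f$ takes values in $[0,1]$, a network of size $n^{C(\epsilon,R)}$ has $\Pi(F)\le1$ and $|F-\sigma[\Phi^{-1}(g)]_R|\le\epsilon\sigma$ on $[0,1]^D$.

**Theorem 3 (Robustness guarantee).** Let $F$ be as in Theorem 2(a). For every set of prototypes and every $x\in[0,1]^D$ with $\gamma_a(g(x))>\epsilon$, the classifier based on $F$ predicts $a$. One forward pass certifies it at radius at least $(\gamma_a(g(x))-\epsilon)/L$.

For a smoothed classifier, one network per class from Theorem 2(b) certifies the top class at radius at least

$$\tfrac\sigma2\big([\Phi^{-1}(p_A)]_R-[\Phi^{-1}(p_B)]_R\big)-\epsilon\sigma,$$

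whenever this is positive.

**Remark.** Monte Carlo certification is clipped too. With $10^5$ samples and failure probability $10^{-3}$, the procedure of [6] never reports more than $3.9\sigma$, so $R=4$ covers its whole range.

## 4 Certification protocol

### 4.1 From certified inequalities to networks

A *kernel* is a function of a pair $(x,y)$ from a finite set $X$. We write $P\preceq Q$, and call this inequality *certified*, if

$$Q(x,y)-P(x,y)=\sum_{j=1}^r a_j(x)b_j(y),\qquad a_j,b_j\ge0,\quad r\le n^{O(1)}.$$

Informally, two parties holding $x$ and $y$ can compute $Q-P$ in expectation by a protocol with nonnegative outputs and $O(\log n)$ bits of communication and shared randomness [7]. A protocol for the Lipschitz inequality yields a network.

**Theorem 4 (Realization).** Let $X\subset\mathbb R^D$ be finite and $g:X\to\mathbb R^d$. Suppose that $\|x-y\|^2+\epsilon^2-\|g(x)-g(y)\|^2$ is a sum of $r$ products $a_j(x)b_j(y)$ of nonnegative functions. Then there is a network with $\Pi(F)\le1$ and $\|F-g\|\le\epsilon$ on $X$. Its size is polynomial in $r,D,d$ and $\operatorname{diam}(X)/\epsilon$.

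### 4.2 A certified Gaussian affinity

The Hellinger affinity of $\mathcal N(x,mI)$ and $\mathcal N(y,mI)$ is $e^{-\|x-y\|^2/8m}$. Our main step constructs a substitute whose two basic properties are certified.

**Theorem 5 (Affinity).** Fix $\epsilon,\delta\in(0,1)$ and an integer $m\ge1$. Let $D\le n$ and $X=n^{-2}\mathbb Z^D\cap[-n,n]^D$. Take $n^{O(1)}$ functions $\lambda:\mathbb R^D\to[\delta,1/\delta]$. Suppose each is $n$-Lipschitz and is computed within $o(1)$ on the grid of Theorem 1 by a circuit of size $n^{O(1)}$. For large $n$ there is a kernel $0\preceq Q\preceq1$ such that, for each $\lambda$,

$$m(1-Q)\preceq\tfrac{1+\epsilon}8\|x-y\|^2+\delta,\qquad Q^m\preceq\tfrac12\mathbb E\lambda(x+Z)+\tfrac12\mathbb E\big[\lambda(y+Z)^{-1}\big]+\delta .$$

The construction represents each Gaussian coordinate by a short weighted list of samples. It merges $K\approx2^{\sqrt{\log_2n}}$ lists at a time, using $K^{O(1)}$ seeds per stage and hence $n^{O(1)}$ seeds in total. Three lemmas control it.

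- Equal fingerprints force equal outputs of any circuit, with no accumulation of error over its gates (Lemma 1).
- A quadratic error in squared distances is absorbed by a potential that saturates on distant pairs (Lemma 2).
- A merge nearly preserves squared distances, apart from such a quadratic error (Lemma 3).

Gaussian concentration then turns Theorem 5 into the sharp Lipschitz constant.

## 5 Limitations

The exponent $C$ is large and grows with $R$ and $1/\epsilon$. We do not obtain size polynomial in these two parameters. The theorems assert that the networks exist, and say nothing about whether gradient training finds them. We report no experiments.

The certificate concerns the deployed network $F$. Its soundness can be checked from the weights alone and does not depend on the proofs below.

## 6 Related work

Smoothing certificates were established in [6, 19] for classifiers and in [18, 22] for embeddings. Levine and Feizi [14] derandomized smoothing for $\ell_1$. The survey [5] contrasts smoothing with networks that are Lipschitz by construction. Anil, Lucas and Grosse [2] asked whether spectrally normalized networks are universal. Goujon [10] and Murari, Furuya and Schönlieb [16] proved that they are, the latter with depth $O(\epsilon^{-(D+2)})$. We know of no published subexponential bound for smoothed models.

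Several ingredients have antecedents. Nonnegative factorizations measure the size of linear programs [7, 23], and Hrubeš [11] studied them for shifted Hamming distances. Theorem 4 is a converse to the quadratic constraints used in [8]. Its proof combines the lurking isometry argument [1] with the catalyst iteration of Belovs and Yolcu [4]. Low-degree extensions were used to enforce consistency of a computation under local reasoning in [12]. Hellinger distance for rounding product measures comes from [3, 13]. Sampling through a shared Poisson process appears in [15], and merging lists along a tree in [21].

## 7 Conclusion and future work

At fixed accuracy, the smoothing certificates of [6, 18] are attained by polynomial-size networks certified through the product of their spectral norms. Within that range, sampling gives no superpolynomial advantage in expressive power. It remains open whether the overhead can be made nearly linear, and whether such networks can be found by distillation.

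## Appendix A. Proofs

Throughout, $n$ is large and

$$\ell=\lceil\sqrt{\log_2n}\,\rceil,\qquad K=2^\ell,\qquad\text{so that}\quad K^{O(\ell)}=n^{O(1)}.$$

### A.1 Rules for certified inequalities

**Algebra.** We may add $n^{O(1)}$ certified inequalities with a common bound on $r$, and multiply $O(1)$ kernels that are $\succeq0$. In particular, we may argue separately on $n^{O(1)}$ rectangles. If $\pm P\preceq P'$ and $\pm Q\preceq Q'$, then $\pm PQ\preceq P'Q'$, because

$$2(P'Q'\pm PQ)=(P'+P)(Q'\pm Q)+(P'-P)(Q'\mp Q).$$

**Locality.** Suppose a true inequality depends on $y$ only through a string $\beta(y)$ of $O(\log n)$ bits. Then it is certified, since its slack has the form $\sum_\beta a_\beta(x)1[\beta(y)=\beta]$. Which bits are read may depend on $O(\log n)$ bits about $x$. The same holds with $x$ and $y$ exchanged. We call such inequalities *local*.

**Rounding.** We also use locality for $O(1)$ real features of magnitude $n^{O(1)}$ that enter through $n^{O(1)}$-Lipschitz functions. Arguments of nonpolynomial functions are then understood to be rounded to multiples of $n^{-C'}$. Rounding the arguments of a polynomial changes it by a sum of small products $a(x)b(y)$, and $\pm a(x)b(y)\preceq\|a\|_\infty\|b\|_\infty$. So each use costs an additive $n^{O(1)-C'}$.

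These errors enter with total weight $n^{O(1)}$, with exponent independent of $C'$. We choose $C'$ last and suppress them. For example, squared distances $\|v(x)-v(y)\|^2$ in dimension $n^{O(1)}$ are $\succeq0$.

### A.2 Proof of Theorem 4

Write the kernel as $\langle a(x),b(y)\rangle$. It is at most $M=\epsilon^2+\operatorname{diam}(X)^2$, and $\langle a(x),b(x)\rangle=\epsilon^2$. Drop zero terms and rescale so that $\max b_j=\epsilon/\sqrt r$. Then $\|b\|\le\epsilon$ and $\|a\|\le rM/\epsilon$.

Put $u=(a-b)/\sqrt8$ and $w=(a+b)/\sqrt8$. Let $\Delta$ denote the difference of values at $x$ and $y$. Since the kernel is symmetric,

$$\|\Delta w\|^2-\|\Delta u\|^2=\tfrac12\langle\Delta a,\Delta b\rangle=\|\Delta g\|^2-\|x-y\|^2 .$$

Hence $(x,w(x))\mapsto(g(x),u(x))$ preserves distances. It extends to an affine isometry of affine hulls, and then by orthogonal projection to an affine map $U$ of norm at most one.

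Set $w_0=0$, $(g_t,u_t)=U(x,w_{t-1})$ and $w_t=\mathrm{ReLU}(u_t)$. For $x\in X$,

$$\|g_t-g\|^2+\|u_t-u\|^2\le\|w_{t-1}-w\|^2,\qquad \|w_t-w\|^2\le\|u_t-u\|^2+\tfrac58\epsilon^2 .$$

The second bound follows from $(s_+-a-b)^2\le(s-a+b)^2+4ab+b^2$, valid for real $s$ and $a,b\ge0$. Sum over $t\le T=\lceil2r^2M^2/\epsilon^4\rceil$. By convexity, $F=\frac1T\sum_tg_t$ satisfies

$$\|F-g\|^2\le\|w\|^2/T+\tfrac58\epsilon^2\le\epsilon^2.$$

Let layer $t$ of the network hold $T^{-1/2}(g_1,\dots,g_t,x,\dots,x,w_t)$, with $T-t$ copies of $x$. The initial map, each update and the final averaging have norm at most one. Large biases, removed in the next layer, let all coordinates other than $u_t$ pass through the ReLU unchanged. ∎

### A.3 Fingerprints and circuits

Fix a field $\mathbb F$ with $\ell^8\le|\mathbb F|\le2\ell^8$.

**Lemma 1.** For bit strings of a given length $n^{O(1)}$ there are $n^{O(1)}$ linear maps $h_\omega$ into $\mathbb F$ with the following property. Let $\mathrm{Eq}(w,w')=\Pr_\omega[h_\omega(w)=h_\omega(w')]$. For fixed $m$ and every circuit $\mathcal C$ of size $n^{O(1)}$ with one output bit,

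$$1[\mathcal C(w_1,\dots,w_m)\ne\mathcal C(w_1',\dots,w_m')]\prod_{a\le m}\mathrm{Eq}(w_a,w_a')\preceq10\ell^{-5}.$$

*Proof.* **Fingerprints.** Place the bits at the leaves of an $\ell$-ary tree of depth $O(\ell^2/\log\ell)\le\ell^2$. A node of height $i$ whose children have values $v_0,\dots,v_{\ell-1}$ gets the value $\sum_av_a\omega_i^a$, where the $\omega_i\in\mathbb F$ are independent and uniform. Let $h_\omega$ be the value at the root. There are $n^{O(1)}$ choices of $\omega$.

Given the lower $\omega_i$, the probability that two strings agree at a node but differ at a specified child is at most $\ell^{-7}$. This bound is local. Let $N_j$ indicate that bit $j$ differs. Telescoping along the path from $j$ gives, for each ancestor $u$ of $j$,

$$N_j\Pr_\omega[\text{the values at }u\text{ agree}]\preceq\ell^{-5}N_j .\tag{2}$$

**Search.** Build the same kind of tree on the string of all wire values of $\mathcal C$, in topological order, with gates of fan-in at most two. The first difference of two $k$-bit strings can be found with error $\eta$ using $O(\log(k/\eta))$ bits of communication and shared randomness [9, 17]. Starting at the root, repeatedly use this protocol with error $\ell^{-5}$ to move to the first child whose values differ. The whole search uses $O(\log n)$ bits.

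Put $I_t=N_t\Pr[\text{the search ends at }t]$. Then $I_t\succeq0$ and $\sum_tI_t\preceq1$.

Suppose $N_j=1$. Consider the invariant that the current node has differing values and is not to the right of the ancestor of $j$ at the same height. It can first fail only if the protocol errs, or if the values at the ancestor of $j$ at that height agree. Given the transcript, this implication is local at each step, and so is the bound on the protocol's error. Summing over steps and using (2),

$$N_j\Big(1-\sum_{t\le j}I_t\Big)\preceq\tfrac18N_j .\tag{3}$$

**Symmetry.** A gate can differ only if one of its inputs does. So (3) gives $\frac34I_t\preceq I_t\sum_{t'<t}I_{t'}$ for every gate $t$. Let $P$ and $P_0$ be the sums of $I_t$ over gates and over input bits. Each unordered pair of gates occurs once when we sum over $t$, so

$$\tfrac34P\preceq PP_0+\tfrac12P^2\preceq P_0+\tfrac12P .$$

Thus $P\preceq4P_0$, and (3) gives $N_j\preceq10P_0$ for every wire $j$. Finally, (2) for the input strings gives $P_0\prod_a\mathrm{Eq}(w_a,w_a')\preceq\ell^{-5}P_0\preceq\ell^{-5}$. ∎

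### A.4 A saturating potential

Let $v(x)$ be a vector of dimension $n^{O(1)}$. Let $\xi$ be a vector of 4-wise independent signs on a sample space of size $n^{O(1)}$. Define

$$\Theta_H(v)=\mathbb E_\xi\frac{Y}{1+Y/H},\qquad Y=\langle\xi,v(x)-v(y)\rangle^2 .$$

With $\rho=\|v(x)-v(y)\|^2$ we have $\mathbb EY=\rho$ and $\mathbb EY^2\preceq3\rho^2$.

Suppose $v$ also depends on a seed with $n^{O(1)}$ values, and let $U$ be the average of $\Theta_H(v)$ over the seed. Then

$$0\preceq U\preceq H,\qquad U+U^2/H\preceq\mathbb E\rho .\tag{4}$$

Indeed, $W=Y/(1+Y/H)$ satisfies $W+W^2/H\le Y$. Also $\mathbb EW^2-(\mathbb EW)^2=\frac12\mathbb E(W-W')^2\succeq0$ for an independent copy $W'$.

**Lemma 2.** Let $c_0=2^{-10}$ and $H\ge1$. Let $v$ be the concatenation of blocks $v_B$, with $\|v(x)\|_1\le K^{O(1)}$, and let $\rho=\|v(x)-v(y)\|^2$. If

$$0\preceq U\preceq c_0H\quad\text{and}\quad U+\frac{U^2}{c_0H}\preceq\rho+\frac{\rho^2}H,$$

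then $U\preceq(1+1/K)\sum_B\Theta_H(v_B)$.

*Proof.* Scale so that $H=1$. Let $\delta$ be a large fixed power of $1/K$. We write $\delta'$ for any quantity $K^{O(1)}\delta$ whose exponent is independent of that power.

**A coarse estimator.** By random sampling there are $K^{O(1)}$ sign vectors on which each product of one to four distinct coordinates has mean at most $\delta$ in absolute value. Draw 100 of them independently, and round their inner products with $v(x)$ and $v(y)$ to multiples of $\delta$. Let $Y$ now denote the mean of the 100 squared differences. It involves $O(\ell)$ bits. Expanding moments, with $Y'$ an independent copy,

$$\pm(\mathbb EY-\rho)\preceq\delta',\qquad0\preceq\mathbb E(Y-Y')^2\preceq0.04\rho^2+\delta' .$$

Let $\chi_h=\Pr[Y\le h]$. Average the local inequalities $h1[Y>h]\le Y$, $\ 1[Y\le h]Y'^2\le2h^2+2(Y-Y')^2$ and $(Y-4h)^2\ge0$. This gives

$$h(1-\chi_h)\preceq\rho+\delta',\quad\chi_h\rho^2\preceq2h^2+0.08\rho^2+\delta',\quad8h\rho\preceq1.02\rho^2+16h^2+\delta' .\tag{5}$$

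**Localization.** Take $t=O(\ell)$ independent copies of $Y$, with $t$ odd and $e^{-0.08t}\le\delta$. Suppose an event $\mathcal E$ of these copies implies that at least half of them lie in a set $I$. We claim that

$$\Pr[\mathcal E]\,\big(\Pr[Y\in I]-\tfrac14\big)\succeq-\delta .\tag{6}$$

The left side is the mean of $1_{\mathcal E}(Y_1,\dots,Y_t)(1_I(Y_{t+1})-\frac14)$. Symmetrize this expression over $20t$ copies. If at least 30% of them lie in $I$, the result is nonnegative, since at least 25% lie in $I$ after any $t$ are removed. Otherwise it is at least $-e^{-0.08t}$, by Hoeffding's inequality for sampling without replacement. Only $O(\ell^2)=O(\log n)$ bits are involved, which proves (6).

Let $h$ range over $h_0=0.01,\,2h_0,\,4h_0,\dots$, up to $K^{O(1)}$. Let $e_h$ be the probability that the median of the $t$ copies lies in $(h/2,h]$, or in $[0,h_0]$ when $h=h_0$. Then $e_h\succeq0$ and $\sum_he_h=1$. Combining (5) and (6),

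$$e_h\rho^2\preceq12h^2e_h+\delta',\qquad e_h\rho\preceq4he_h+\delta',\qquad e_h\rho\succeq\tfrac h8e_h-\delta'\ \ (h>h_0).\tag{7}$$

**Comparison.** Put $T=\sum_B\Theta_1(v_B)$. For $s,z\ge0$,

$$\frac{(1+s)^2z}{1+z}-(1+2s)z+z^2=\frac{z(z-s)^2}{1+z}\ge0 .$$

Averaging over $\xi$ and summing over blocks gives

$$(1+s)^2T\succeq(1+2s)\rho-3\rho^2 .\tag{8}$$

A large $s=K^{O(1)}$ shows that $\rho\preceq K^{O(1)}T$.

For $h>h_0$, take $s=12h$. By (7),

$$e_hT\succeq\frac{h}{8(1+12h)}e_h-\delta'\succeq c_0e_h-\delta'.$$

Therefore

$$e_h(T-U)=e_h(T-c_0)U/c_0+e_hT(1-U/c_0)\succeq-\delta'U .$$

For $h=h_0$, put $P=\rho+\rho^2$ and $P'=U+U^2/c_0$. Then $0\preceq P'\preceq P$ and $P'\preceq2U$, so $U\preceq P'-4P'^2$. By (8) with $s=0$, $T\succeq P-4P^2$. Hence, by (7),

$$e_{h_0}(T-U)\succeq(P-P')\,e_{h_0}(1-4P-4P')\succeq-\delta'P\succeq-\delta'T .$$

Summing over $h$ gives $T-U\succeq-\delta'(T+U)$, which suffices for small $\delta$. ∎

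### A.5 Merging lists

A *list* is a finite set of atoms with distinct labels and positive amplitudes whose squares sum to one. Labels come from a set of size $n^{O(1)}$. When each atom also has a *tag* in $\mathbb F$, the list is a unit vector indexed by pairs (label, tag). For a tagged list that depends on $x$, its *distance* is the squared distance between its vectors at $x$ and $y$.

**Lemma 3.** There is an absolute integer $c_1$ with the following property. Let $k\in\{1,K\}$, and let $V=C\ell^2$ for a fixed $C\ge1$. There is a randomized procedure that turns $k$ lists of size at most $4K^4$ into $N\le K^{c_1}$ lists of size at most $2K^2$. Each output atom has one parent in each input list. On each fixed input, the procedure fails with probability at most $e^{-V/10}$.

Fix its randomness. Let the inputs depend on $x$ and carry arbitrary tags, and tag each output atom by the sum of its parents' tags. On the set of $x$ for which the procedure succeeds, the input distances $\rho_i$ and output distances $\rho_r'$ satisfy

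$$\frac1N\sum_r\rho_r'\preceq(1+\eta)\sum_i\rho_i+K^{c_1}\sum_{i\ne j}\rho_i\rho_j,\qquad\eta=O\Big(\frac{\log k}V+\frac1{\ell^2}\Big).$$

*Proof.* All exponents in $K^{O(1)}$ in this proof are absolute.

**Step 1: thinning.** Let $\psi$ be a probability density, let $\nu>0$, and put $W(t)=\nu e^t\psi(t)$. To *thin* an item of weight $p$, take a Poisson process of marks $\mu\in\mathbb R$ with intensity $\nu^{-1}e^{-\mu}d\mu$. Each mark produces an atom with *position* $t=\mu+\ln p$ and weight $W(t)$. The positions have intensity $p\nu^{-1}e^{-t}dt$, so the expected total weight is $p$.

If weights $p,p'$ are thinned with the same marks, then

$$\begin{aligned}\mathbb E\sum_\mu\big(\sqrt{W(t)}-\sqrt{W(t')}\big)^2&=(\sqrt p-\sqrt{p'})^2+\sqrt{pp'}\int\Big(\sqrt{\psi(t)}-\sqrt{\psi(t+\ln\tfrac{p'}p)}\Big)^2dt\\&\le(1+I)(\sqrt p-\sqrt{p'})^2,\end{aligned}\tag{9}$$

where $I=4\int((\sqrt\psi)')^2$. We used $\sqrt{pp'}\ln^2(p'/p)\le4(\sqrt p-\sqrt{p'})^2$. Two choices are needed.

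- *Inner thinning* takes $\psi=\mathcal N(0,V)$ and $\nu=e^{-V}$. Then $I=1/V$, $W\le e^{-V/2}$ and $\ln W(t)=t-t^2/2V+\text{const}$.
- *Outer thinning* takes $\psi(t)=\beta(t/\ln K)^4/\ln K$ and $\nu=K^{-2}$, for a fixed smooth $\beta\ge0$ supported on $[0,1]$ with $\int\beta^4=1$. Then $I=O(\ell^{-2})$, $W\le1/K$, and the first three derivatives of $W^{1/4}$ are $O(1)$.

**Step 2: the procedure.** The outputs come from $N$ independent runs. A run places the inputs at the leaves of a complete binary tree. An input atom of amplitude $a$ gets weight $a^2$ and *mask* $\zeta(a)=(1-\tau/a)_+^2$, where $\tau=K^{-9}$.

At an inner node, each pair of atoms from the two children forms an item. Weights and masks are multiplied, and tags are added. Apply inner thinning to the item, using a Poisson process attached in advance to the node and the pair of labels. Each mark carries an independent uniform label from a set of size $\lceil e^{16V}\rceil$. New atoms inherit the mask and tag. Discard those with $|t|>5V$.

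Apply outer thinning in the same way to each atom at the root. A resulting atom with mask $\zeta$ gets amplitude $A=\zeta^2\sqrt{W(t)}$. Keep those with $A>0$ and normalize. Call an output atom *regular* if all its inner positions lie in $[-V/2,V/2]$.

Until two labels collide, a run is part of an *ideal run*, in which every item has its own process and nothing is discarded. Expectations below refer to the ideal run. By Campbell's formula, an expected sum over its final atoms is an integral against the product of three measures:

- independent parents, with probabilities $a^2$;
- independent $\mathcal N(0,V)$ inner positions;
- $K^2e^{-t}dt$ for the final position.

We require that in every run the labels at each node are distinct, all output atoms are regular, there are at most $2K^2$ of them, and $\sum A^2\ge1-\ell^{-2}$. We check that these conditions fail with probability $K^{O(1)}e^{-V/8}$ per run.

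A node retains at most $e^{6V}$ atoms in expectation, which controls collisions. Campbell's formula controls irregular atoms. Given the children of a node, the sums $\sum W$ and $\sum\zeta^4W$ at that node have variance at most $e^{-V/2}$ times their means. At a leaf, $\sum\zeta^4a^2\ge1-16\tau K^2$. So by Chebyshev's inequality both sums are $1+O(1/K)$ at the root. Poisson tail bounds for the outer thinning give the last two conditions.

The same variance bound shows that the number of output atoms has second moment $O(K^4)$. Two more conditions for success are added in Step 4.

**Step 3: expansion for one atom.** Define

$$\Gamma(A,A')=\frac{(A-A')^2A^2}{A^2+A'^2}\in[0,A^2],\qquad\Gamma(A,A')+\Gamma(A',A)=(A-A')^2 .$$

As a function of $(\sqrt A,\sqrt{A'})$, it is homogeneous of degree four and smooth away from the origin. So it has three bounded derivatives on the unit square.

Fix an output atom of $x$, with amplitude $A$. It descends from one atom at each node $u$, whose *state* is $s_u=(\ln\text{weight},\text{mask})$. Call $u$ *matched* if $y$ has an atom at $u$ with the same label and tag, and let $s_u'$ be the state of that atom. Let $e_u$ be $s_u'-s_u$ with coordinates clipped to $[-1,1]$, or $(1,1)$ if $u$ is unmatched. Write $|e_u|$ for its maximum norm.

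Let $a_i$ be the parents' amplitudes. Let $a_i'$ and $A'$ be the amplitudes of the matching atoms of $y$, or zero when there is none. Put $\Delta_i=a_i'-a_i$.

Define $C_u(s)=\Gamma(A,\tilde A)$, where $\tilde A$ is obtained by placing state $s$ at $u$ and recomputing up to the output. The marks and sibling states are kept, and nothing is discarded. Suppose a recomputed inner position leaves $[-5V,5V]$. By regularity, its log-weight drops by more than $6V$. Every later position is then below $-5V$, so $\tilde A=0$. Otherwise each of the at most $\ell+1$ node maps has bounded derivatives. Thus $C_u$ has three derivatives bounded by $K^{O(1)}$. So does the analogous function in which both children of $u$ are changed.

Put $c_u=C_u(s_u')$ if $u$ is matched, and $c_u=A^2$ otherwise. Then $\Gamma(A,A')\le c_{\rm root}$. For a node $u$ with children $v,w$,

$$\begin{aligned}&c_u\le c_v+c_w+B_u(e_v,e_w)+K^{O(1)}|e_v||e_w|(|e_v|+|e_w|),\\&|e_u-J_u(e_v,e_w)|=O(|e_v|^2+|e_w|^2).\end{aligned}\tag{10}$$

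Here $B_u$ is the mixed second derivative of the two-child function, and $J_u$ is the differential of the node map, both at the states of $x$.

If $|e_v|,|e_w|<1$, then (10) is Taylor's formula. Otherwise the second bound is trivial. For the first, use boundedness and Lipschitz continuity when both children are matched, and $c_u\le A^2$ when one is not. If $y$ discards the atom at $u$, the recomputed cost already has the maximal value $A^2$, so the bound still holds.

The inequalities (10) are local: given three labels and tags, they read three states of $y$. Log-weights below $-n$ may be replaced by $-n$ without effect. Iterating the second inequality gives, coordinatewise,

$$\pm(e_u-\Lambda_u)\preceq K^{O(1)}\sum_{i\in u}\Delta_i^2,\qquad|e_u|^p\preceq K^{O(1)}\sum_{i\in u}|\Delta_i|^p\quad(p=1,2).$$

Here $i$ runs over the leaves below $u$, and $\Lambda_u$ is the linearization of $s_u$ in the $\Delta_i$. At the leaves we used $a_i>\tau$.

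Sum the first inequality of (10) over all nodes, and replace $e_v,e_w$ by $\Lambda_v,\Lambda_w$ in $B_u$ using the product rule. The quadratic part of $\Gamma$ at $A'=A$ is $\frac12(A'-A)^2$. The chain rule therefore gives

$$\Gamma(A,A')\preceq\sum_ic_i+\sum_{i<j}\partial_iA\,\partial_jA\;\Delta_i\Delta_j+K^{O(1)}\sum_{i\ne j}\Delta_i^2|\Delta_j|,\tag{11}$$

where $\partial_i=\partial/\partial a_i$. Also $0\le c_i\le K^{O(1)}\Delta_i^2$.

**Step 4: summation.** Sum (11) over the output atoms of $x$ and average over runs. Do the same with $x$ and $y$ exchanged. The left sides add up to the average squared distance of the unnormalized outputs. We bound the three terms on the right.

*First term.* Start from single items of weights $a^2$ and $a'^2$. Apply $\log_2k$ inner thinnings and one outer thinning, with common marks. Let $\kappa(a,a')$ be the expected sum of $\Gamma(\zeta(a)^2\sqrt W,\zeta(a')^2\sqrt{W'})$ over the resulting atoms. By (9),

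$$\kappa(a,a')+\kappa(a',a)\le\big(a\zeta(a)^2-a'\zeta(a')^2\big)^2+\eta(a-a')^2\le(1+\eta)(a-a')^2,$$

because $0\le(a\zeta^2)'\le1$. By (9) and Cauchy–Schwarz, $\kappa$ is also $O(1)$-Lipschitz.

Fix an atom of input $i$, of amplitude $a$, and a value $a'$. The expected sum of $c_i$ over its regular descendants is at most $\kappa(a,a')$. Indeed, a sibling of weight $p$ multiplies the intensity of the pair of positions by $p$. Sibling weights have expected total one, and their masks only decrease $\Gamma$.

We require that the average of this sum over runs be at most $\kappa(a,a')+(a-a')^2/K$, for every input atom and every $a'$ on the rounding grid. The first terms for $x$ and $y$ together are then $\preceq(1+\eta+2/K)\sum_i\rho_i$.

*Second term.* Let $w=\sqrt W$ for the outer thinning. Let $j_i=\prod(1-t_u/V)$, over the inner nodes above leaf $i$, so $|j_i|\le K$ for regular atoms. Then

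$$\partial_iA=\Big(w\,(\zeta^2)'(a_i)+\frac{2w'j_i\zeta(a_i)^2}{a_i}\Big)\prod_{l\ne i}\zeta(a_l)^2 .$$

The bracket multiplied by $a_i^2\zeta(a_i)^2$ equals $2w'j_ia_i+O(\tau K)(w+|w'|)$. Moreover, $\int(w^2+w'^2)K^2e^{-t}dt=O(1)$.

Fix parents in inputs $i$ and $j$. By Campbell's formula, the expected sum of $\partial_iA\,\partial_jA$ over their common regular descendants is

$$b_{ij}a_ia_j+O(K^{-7}),$$

where $b_{ij}=O(K^2)$ does not depend on which two parents were fixed. We require the average over runs to be within $K^{-7}$ of this expectation.

Over the atoms of $x$ in input $i$ we have $\sum a_i\Delta_i=-\rho_i/2$, because lists are unit vectors. Hence the second term is

$$\preceq O(K^2)\sum_{i\ne j}\rho_i\rho_j+O(K^{-2})\sum_i\rho_i.$$

Each of the two new requirements concerns an average of $N$ independent sums. After division by $(a-a')^2$ in the first case, these sums are $K^{O(1)}$ when the run has at most $2K^2$ output atoms. Larger runs contribute $K^{-\omega(1)}$ to the mean, by Step 2. For a suitable $N=K^{O(1)}$, Hoeffding's inequality bounds each failure probability by $e^{-K}$. A union bound completes the estimate $e^{-V/10}$.

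*Third term.* Use $|\Delta_j|\le K^{-p}+K^p\Delta_j^2$ with a large absolute $p$. This term is then $\preceq K^{-1}\sum_i\rho_i+K^{O(1)}\sum_{i\ne j}\rho_i\rho_j$.

Finally, the unnormalized output vectors $\mathbf A,\mathbf A'$ satisfy

$$\|\mathbf A\|\|\mathbf A'\|\,\rho_r'=\|\mathbf A-\mathbf A'\|^2-(\|\mathbf A\|-\|\mathbf A'\|)^2 .$$

So normalization costs a factor of at most $(1-\ell^{-2})^{-1}$. ∎

### A.6 Proof of Theorem 5

We first build one random *instance*.

**Leaves.** Let $\varphi$ be the $\mathcal N(0,m)$ density. For each coordinate $i$, take a Poisson process of randomly labelled points $(z,\mu)$ with intensity $K^2e^{-\mu}dz\,d\mu$. Give a point position $t=\mu+\ln\varphi(z-x_i)$ and amplitude $\sqrt{W(t)}$, with the outer $W$. Keep the positive amplitudes and normalize.

The leaf succeeds if it has distinct labels, at most $2K^2$ atoms, and squared norm at least $1-\ell^{-2}$ before normalization. It fails with probability at most $e^{-V}$. Let $\rho_i$ be its distance, set to zero if it fails at $x_i$ or $y_i$. For tags that depend only on $z$, integrating (9) over $z$ bounds the expectation of $\rho_i$ by

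$$(1+o(1))\frac{(x_i-y_i)^2}{4m}.\tag{12}$$

In the variables $(z,t)$ the intensity is the product $\varphi(z-x_i)dz\cdot K^2e^{-t}dt$. So, given all positions and labels, the values $z$ are independent $\mathcal N(x_i,m)$ variables. Later steps look only at amplitudes and labels.

Clip $z$ to $[-n^2,n^2]$ and encode it with precision $n^{-3}$. Fix $\omega$ from Lemma 1, and tag the atom by the contribution of its bits to $h_\omega$ of the concatenated encoding of all coordinates.

**Stages.** Let $b=K^{c_1+12}$. Pad with constant one-atom lists to obtain $K^\ell$ blocks of $b$ lists. In each of $\ell$ stages, identify every block with $\mathbb F_K^{\,c_1+12}$. The seed of the stage is a uniform direction and a uniform $r\le N$. Merge the $K$ lists on each line in that direction by Lemma 3, and keep output $r$. The results from $K$ blocks form one new block.

After these stages one block remains. Reduce it to a single list in $\log_2b=O(\ell)$ rounds. A round takes tensor products of pairs of lists, adding tags, and applies Lemma 3 with $k=1$ and a fresh seed $r$.

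Every merge, for every history of seeds, has its own independent randomness. There are $K^{O(\ell)}=n^{O(1)}$ histories and merges, with an absolute exponent. Choose $V=C\ell^2$ with $C\ge1/\epsilon$ so large that each $x$ fails somewhere with probability at most $1/n$.

**Distances.** Fix the instance and restrict to those $x$ that never fail. Expectations in this paragraph are over seeds. Put

$$H_j=(2/\epsilon)\,c_0^{\,j-\ell-1}\le K^{11},\qquad0\le j\le\ell .$$

Consider a block $B'$ created in stage $j+1$ from $K$ blocks $B$. Let $\rho'$ and $\rho$ be the total distances after and before. Two lists of a block share a line with probability at most $K/b$. So Lemma 3 gives

$$\mathbb E\rho'\preceq(1+\eta)\rho+\rho^2/H_j .$$

By (4), Lemma 2 applies to $U=\mathbb E\Theta_{H_{j+1}}(B')/(1+\eta)$. It yields

$$\mathbb E\Theta_{H_{j+1}}(B')\preceq(1+\eta)(1+1/K)\sum_B\Theta_{H_j}(B).\tag{13}$$

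Now let $\rho$ be the distance of the last block $B$. Distance is subadditive under tensor products, since inner products $P_1,P_2\preceq1$ satisfy $(1-P_1)(1-P_2)\succeq0$. Adding tags can only increase the inner product. So the final rounds give $\mathbb E\rho_{\rm final}\preceq(1+\epsilon)\rho$. Also $0\preceq\rho_{\rm final}\preceq2$. Lemma 2 with $U=\mathbb E\rho_{\rm final}/(1+\epsilon)^2$ gives $U\preceq(1+1/K)\Theta_{H_\ell}(B)$.

Each inequality (13) was certified on its own, with a common bound on the number of terms. Chaining them only adds these inequalities. Since $\ell\eta=O(\epsilon)$, and $\Theta_{H_0}$ of a block is $\preceq$ its distance, we conclude that

$$\mathbb E\rho_{\rm final}\preceq(1+O(\epsilon))\sum_{i\le D}\rho_i .\tag{14}$$

**Averaging instances.** Take $M=n^{O(1)}$ independent instances. Let $j$ range over triples (instance, history of seeds, final label). Let $\alpha_x(j)$ be the amplitude of that atom times $\sqrt{\Pr[\text{history}]/M}$. Set it to zero if the label is absent or $x$ fails in the instance. Let $w_x(j)$ be the concatenated encoding of the leaf atoms from which it descends. Define

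$$Q(x,y)=\sum_j\alpha_x(j)\alpha_y(j)\,\mathrm{Eq}(w_x(j),w_y(j)).$$

Then $0\preceq Q\preceq1$. An instance in which both points succeed contributes $1-\frac12\mathbb E\rho_{\rm final}$ to this average, where the expectation now includes $\omega$.

For each $\lambda$, take a circuit $\hat\lambda(w_1,\dots,w_m)$ that evaluates $\lambda$ at the mean of the $m$ encoded points, rounded to the grid. Round its output to one of $O(1)$ values, finely enough to change $\lambda^{\pm1}$ by at most $\delta/4$.

For large $M$, McDiarmid's inequality and a union bound over $|X|=e^{O(n\log n)}$ points give instances with three properties.

1. Each $x$ fails in at most a $2/n$ fraction of them.
2. The average of each $\rho_i$ exceeds (12) by at most $n^{-2}$.
3. For every $x$, every $\lambda$ and both signs,
$$\sum_{j_1,\dots,j_m}\hat\lambda(w_x(j_1),\dots,w_x(j_m))^{\pm1}\prod_a\alpha_x(j_a)^2\le\mathbb E\big[\lambda(x+Z)^{\pm1}\big]+\delta/2 .$$

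For property 3, tuples that repeat an instance have total weight $O(1/M)$. In any other tuple the $m$ points are independent $\mathcal N(x,mI)$ vectors given the amplitudes, so their mean has law $\mathcal N(x,I)$.

Property 2 depends only on $(x_i,y_i)$ and is local. Together with property 1 and (14), it gives the first inequality of the theorem, after rescaling $\epsilon$.

For the second, expand $Q^m$ and apply Lemma 1 to the $O(1)$ output bits of $\hat\lambda$. Up to $o(1)$, only terms in which $x$ and $y$ give the same value of $\hat\lambda$ remain. In such a term let $\alpha,\alpha'$ be the two products of amplitudes, and use the local inequality

$$\alpha\alpha'\le\tfrac12\big(\hat\lambda\alpha^2+\hat\lambda^{-1}\alpha'^2\big).$$

Property 3 finishes the proof. ∎

### A.7 Proofs of Theorems 1–3

*Proof of Theorem 1.* Put $g(x)=\mathbb EG(x+Z)$, which is 1-Lipschitz, and assume $\epsilon<1$. For bounded $n$, apply Theorem 4 to a fine net $X$, with $r=|X|$. Otherwise take $X$ from Theorem 5. Let $\kappa=1+\epsilon$ and $m=\lceil R^4/\epsilon\rceil$, and let $\delta$ be small in terms of $R$ and $\epsilon$.

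**Reducing the output dimension.** Let $S$ be a $d'\times d$ matrix with 4-wise independent entries $\pm1/\sqrt{d'}$, on a sample space of size $n^{O(1)}$. Call $S$ *good for $x$* if $\|Sg(x)\|\le2R$ and, for every unit vector $e$,

$$\langle e,S(G(x+Z)-g(x))\rangle=h(Z)+h'(Z),$$

where $h$ is centered and $\kappa$-Lipschitz, and $\mathbb E|h'|\le\delta^2$.

We claim that $S$ is good with probability at least $1-\delta^2$ for a large constant $d'$. The covariance of $G(x+Z)$ has trace at most $R^2$. Let $P$ project onto its top $r$ eigenvectors, and let $\Sigma$ be the remaining covariance, so $\|\Sigma\|_F^2\le R^4/r$. Fourth moments give

$$\mathbb E\|PS^\top SP-P\|_F^2\le\frac{2r^2}{d'},\qquad\mathbb E\|S\Sigma S^\top\|_F^2\le\frac{R^4}{d'}+\frac{3R^4}r,\qquad\operatorname{Var}\|Sg(x)\|^2\le\frac{2R^4}{d'} .$$

Take $h=\langle e,SP(G(x+Z)-g(x))\rangle$. Choosing $r$ and then $d'$ large proves the claim, by Markov's inequality.

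**One rectangle.** Partition the ball of radius $2R$ in $\mathbb R^{d'}$ into $O(1)$ cells of diameter at most $\delta^2$. Fix $S$ and two cells, with representatives $u,u'$ at distance $\Delta$. Consider the rectangle on which $S$ is good for $x$ and $y$, and $Sg(x),Sg(y)$ lie in these cells. Let $\lambda(z)$ be

$$\exp\Big(-\frac1{2\kappa^2}\Big\langle u-u',\,SG(z)-\frac{u+u'}2\Big\rangle\Big)$$

clipped to $[\delta,1/\delta]$. Since $\|S\|\le\sqrt n$, the family of all these functions satisfies the hypotheses of Theorem 5.

Gaussian concentration gives $\mathbb Ee^{th}\le e^{t^2\kappa^2/2}$, and the clipped exponential is $1/\delta$-Lipschitz. So on the rectangle, both $\mathbb E\lambda(x+Z)$ and $\mathbb E[\lambda(y+Z)^{-1}]$ are at most

$$q^m+O(R\delta),\qquad q=e^{-\Delta^2/8\kappa^2m}.$$

Hence $Q^m\preceq q^m+O(R\delta)$ there.

The polynomial $t^m-q^m-mq^{m-1}(t-q)+\delta$ is positive on $[0,1]$. By Bernstein's theorem it is a nonnegative combination of products $t^i(1-t)^j$, whose degrees do not depend on $n$. Substituting $Q$ and using $q^m\ge e^{-2R^2}$ gives $m(Q-q)\preceq\epsilon$.

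Also $8m(1-q)\ge\Delta^2/\kappa^2-16\epsilon$. The first inequality of Theorem 5 now gives, on the rectangle,

$$\|Sg(x)-Sg(y)\|^2\preceq\Delta^2+\epsilon\preceq\kappa^3\|x-y\|^2+O(\epsilon).$$

**Conclusion.** Where $S$ is bad for $x$ or $y$, use

$$\|Sg(x)-Sg(y)\|^2\preceq2/\delta+\delta\|Sg(x)\|^4+\delta\|Sg(y)\|^4 .$$

After averaging over $S$, these rectangles contribute $O(R^4\delta)$. Therefore

$$\|g(x)-g(y)\|^2\preceq\kappa^3\|x-y\|^2+O(\epsilon).$$

Apply Theorem 4 to $\kappa^{-3/2}g$. The resulting network is within $O(\sqrt\epsilon+R\epsilon)$ of $g$ on $X$. Both maps are 1-Lipschitz, so the same bound holds on $[-n,n]^D$. Rescale $\epsilon$. ∎

*Proof of Theorem 2.* Fix a small $\tau>0$, and let $f_\tau$ be the smoothing of $f$ with variance $(1-\tau^2)\sigma^2$. Then $g(x)=\mathbb Ef_\tau(x+\tau\sigma Z)$. We apply Theorem 1 with $\lceil n/\tau\rceil$ in place of $n$, and with accuracy $\epsilon$.

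By Hoeffding's inequality and a union bound, an average of $f$ over $n^{O(1)}$ fixed noise vectors approximates $f_\tau(\tau\sigma z)$ on the whole grid, to any given inverse polynomial accuracy. Each encoded input coordinate is a table lookup on $O(\log n)$ bits. This supplies the required circuits.

(a) By (1), the map $G(z)=\sqrt{1-\tau^2}\,f_\tau(\tau\sigma z)/(\tau\sigma L)$ is 1-Lipschitz and bounded by $2/\tau$. Let $F_0$ be its network, and put $F(x)=\tau\sigma L\,F_0(x/\tau\sigma)$. Then $\Pi(F)\le L$ and $\|F-g\|\le\tau\epsilon+\tau^2\le\epsilon$.

(b) We may assume $0<g<1$, since otherwise $g$ is constant. By [19], the function

$$G(z)=\tau^{-1}\sqrt{1-\tau^2}\,[\Phi^{-1}(f_\tau(\tau\sigma z))]_R$$

is 1-Lipschitz, and it is bounded by $R/\tau$. Let $F_0$ be its network, and put $F(x)=\tau\sigma F_0(x/\tau\sigma)$.

By the Gaussian Poincaré inequality, $Y=\Phi^{-1}(f_\tau(x+\tau\sigma Z))$ has standard deviation at most $2\tau$. Hence $g(x)=\mathbb E\Phi(Y)$ is within $\tau$ of $\Phi(\mathbb EY)$. The function $[\Phi^{-1}]_R$ is $O_R(1)$-Lipschitz, so

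$$\big|\mathbb E[Y]_R-[\Phi^{-1}(g(x))]_R\big|=O_R(\tau).$$

A small $\tau$ gives the claim. ∎

*Proof of Theorem 3.* The function $\gamma_a$ is a minimum of affine functions with unit gradients, so it is 1-Lipschitz. For every perturbation $v\in\mathbb R^D$,

$$\gamma_a(F(x+v))\ge\gamma_a(F(x))-L\|v\|\ge\gamma_a(g(x))-\epsilon-L\|v\| .$$

For classifiers, each class network is 1-Lipschitz, so half the gap between the two largest outputs is a certified radius. By Theorem 2(b), each output is within $\epsilon\sigma$ of its target. ∎
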